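\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\IR}{{\mathbb{R}}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\title[Hidden Convexity of MOs on Riemannian Manifolds]{Hidden convexity of multiobjective optimizations without spurious Pareto critical points on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which multiobjective problems become convex, in a generalized sense, under a complete Riemannian metric with no constraint on its curvature. For generic smooth coercive problems with $n$ objectives and at least $2n-3$ variables, four properties are shown to be equivalent: no subproblem has a spurious Pareto critical point; every subproblem satisfies the Kurdyka-{\L}ojasiewicz-like condition of Wang, Wang and Li; some metric makes the problem quasi-convex around its Pareto critical points; and every subproblem is pseudo-convex on the whole manifold for some complete metric. For three objectives they are also equivalent to the existence of a single complete metric for which all objectives, after an increasing rescaling of their values, are strongly convex. An example with four objectives shows that genericity cannot be dropped from the first equivalence.
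\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a connected $m$-dimensional manifold and let $F=(f_1,\dots,f_n):M\to\IR^n$. We are concerned with the multiobjective optimization problem
\begin{equation}\label{MP}
\min_{p\in M}F(p).
\end{equation}
A point $p$ is a weak Pareto optimum of \eqref{MP} if no point is strictly better in every objective, and it is Pareto critical if the objectives have no common descent direction at $p$. Descent methods, beginning with that of Fliege and Svaiter \cite{FS}, compute Pareto critical points. We call such a point \emph{spurious} if it is not a weak Pareto optimum.

One of the main reasons for extending these methods to Riemannian manifolds is that a nonconvex problem may become convex when the metric is changed; see, e.g., \cite{Udriste,CFLN,BFO,FLP}. The first full convergence results \cite{BFO,BCS} required nonnegative curvature, and later ones a lower curvature bound \cite{FLP}. Wang, Wang and Li \cite{WWL} removed the curvature constraints for sequences having a Pareto critical cluster point $\bar p$. They obtained convergence under the first, and linear convergence under the second, of the following assumptions.
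\begin{itemize}
\item[{\bf (Q)}] $F$ is quasi-convex around $\bar p$.
\item[{\bf (KL)}] There is $\alpha>0$ such that $\|v(p)\|^2\ge\alpha\varphi(p)$ for all $p$ near $\bar p$.
\end{itemize}
Here $v(p)$ is the steepest descent direction and $\varphi(p):=\sup_{q}\min_i(f_i(p)-f_i(q))$. Since their theory accepts every complete metric, its scope depends on a question about $F$ alone: for which problems does a metric with the desired convexity exist? In particular, is (KL) really different from (Q) once the metric may be chosen?

For one objective, the existence question was studied in \cite{RC,Udriste,WY}. Recently Boumal, Criscitiello and Rebjock \cite{BCR} proved that a smooth globally Polyak-{\L}ojasiewicz function on a contractible manifold is convex for some complete metric. Their construction is adapted to the level sets of the given function, so it produces a different metric for each objective. A common geometry is what matters: for constrained problems, convexity under a common change of variables gives global guarantees, while convexity under separate changes leaves the problem NP-hard \cite{FHLW}. The classical theory of invexity \cite{CG,ORR} characterizes the absence of spurious points by means of some direction $\eta(p,q)$ for each pair of points, but does not say whether these directions can be the initial velocities of geodesics. For several objectives, the published convexifying metrics known to us concern particular examples.

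The purpose of this paper is to construct such metrics from two pointwise conditions at the Pareto critical points: a rank condition (R) and a second-order condition (O), of the kind introduced by Smale \cite{Smale} and Wan \cite{Wan}. Neither involves a metric. The objectives are assumed throughout to be smooth and coercive. There are two constructions.

The first works for any number of objectives (see Theorem \ref{thm-pseudo}):
\begin{itemize}
\item Under (R) and (O), $F$ is strictly pseudo-convex on the whole of $M$ for some complete metric.
\end{itemize}
Thus every geodesic from a point to a better point starts in a common descent direction. This is a converse to the fact that pseudo-convex problems have no spurious points \cite[Lemma 2.7]{WWL}.

The second gives much more for three objectives (see Theorem \ref{thm-strong}):
\begin{itemize}
\item Under (R) and (O), if $n\le3$, there are a complete metric and an increasing function $h$ such that all the functions $h\circ f_i$ are strongly convex on $M$.
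\end{itemize}
Composing with $h$ does not change the Pareto order, so these are strongly convex problems in disguise. The difficulty is that the Pareto set is a curved triangle, and each objective may oscillate along the side formed by the other two. The triangle and three families of sublevel sets must be made convex together.

For generic problems with $m\ge2n-3$, condition (R) holds and condition (O) is necessary. We thus obtain the characterization stated in the abstract (see Theorem \ref{thm-main}). In particular, (Q) for some metric and (KL) for all subproblems, each required at all Pareto critical points, describe the same generic problems. To our knowledge these results are new even for $M=\IR^m$. We do not know whether the second construction extends to $n\ge4$. For $n=4$, both conclusions fail if (R) is omitted (see Example \ref{ex}).

Section 2 contains preliminaries, a normal form near the Pareto set, and a lemma which compresses the rest of $M$ into a thin shell. The two constructions are given in Sections 3 and 4, and the characterization in Section 5.

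\section{Preliminaries and convex neighborhoods of the Pareto set}

\subsection{Notation and elementary facts}\ \

Manifolds have no boundary, and smooth means $C^\infty$. No metric on $M$ is fixed in advance. We set $I:=\{1,\dots,n\}$ and $\one:=(1,\dots,1)$, and denote the standard basis of $\IR^n$ by $e_1,\dots,e_n$. The symbols $\preceq$ and $\prec$ stand for componentwise weak and strict inequality.

We write $\Hess f$ for the Hessian with respect to a metric or a torsion-free connection, and $D^2f$ for the Hessian in a chart. They agree at critical points of $f$. For a quadratic form, ``$>0$'' means positive definite. If $\hat g=e^{2\psi}g$, then
\begin{equation}\label{conformal}
\Hess_{\hat g}f(w,w)=\Hess_gf(w,w)+\langle\nabla\psi,\nabla f\rangle_g\|w\|_g^2\quad\mbox{for }w\in\ker df.
\end{equation}

\begin{lemma}\label{lem-basic}
{\rm (i)} Let $u_s$, $s\ge1$, be continuous functions on a compact space, nondecreasing in $s$, with pointwise limit in $(0,+\infty]$. Then $u_s>0$ everywhere for large $s$.

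{\rm (ii)} If $A$ is a positive definite matrix, there is $\alpha\succ0$ with $A\alpha\succ0$.

{\rm (iii)} Let $f$ be a smooth function on a connected manifold. Suppose that each set $\{f\le f(p)\}$ is compact and that $\Hess f>0$ at each critical point. Then $f$ has exactly one critical point, and its sublevel sets are connected.
\end{lemma}

\begin{proof}
For (i), the sets $\{u_s>0\}$ form an increasing open cover. If (ii) fails, Gordan's alternative gives $\beta,\gamma\succeq0$, not both zero, with $\beta+A\gamma=0$. Then $\gamma^TA\gamma\le0$, so $\gamma=\beta=0$, a contradiction. In (iii), every negative gradient trajectory converges to a critical point. The basins of the critical points are open and disjoint, so there is only one. The trajectories connect each sublevel set to it.
\end{proof}

\subsection{Convexity}\ \

\begin{definition}\label{def-convex}
Let $W\subseteq M$ be open and carry a metric $g$. Below, $\gamma:[0,\ell]\to W$ ranges over all nonconstant geodesics. On $W$, the map $F$ is called

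{\rm (a)} quasi-convex if $F(\gamma(s))\preceq\max\{F(\gamma(0)),F(\gamma(\ell))\}$ for all $s$;

{\rm (b)} pseudo-convex if $F(\gamma(0))\prec F(\gamma(\ell))$ implies $(F\circ\gamma)'(\ell)\succ0$;

{\rm (c)} strictly pseudo-convex if $F(\gamma(0))\preceq F(\gamma(\ell))$ implies $(F\circ\gamma)'(\ell)\succ0$;

{\rm (d)} strongly convex if $\Hess f_i\ge cg$ for some $c>0$ and all $i$.
\end{definition}

Up to reversing $\gamma$, (a) and (b) are as in \cite[Definition 2.4]{WWL}. ``Around $p$'' means on some ball centered at $p$. For vector functions, (c) does not imply (a), as $F(x)=(x,-x,-x^2)$ shows.

A \emph{rescaling} is a smooth convex function $h:\IR\to\IR$ with $h'>0$, and $h\circ F:=(h\circ f_i)_{i\in I}$. A function $f$ is \emph{level-convex} at $p$ if $\Hess f>0$ on $\ker df(p)$. This property is invariant under rescaling, and it is open with respect to the point and the connection. By Lemma \ref{lem-basic}(i), applied to unit vectors,
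\begin{equation}\label{finsler}
\Hess f+s\,df^2>0\quad\mbox{and}\quad\Hess e^{sf}>0\quad\mbox{for large }s
\end{equation}
on any compact set where $f$ is level-convex. Convexification by rescaling is classical; see \cite{Fenchel}, and \cite{Li} for Pareto fronts.

\subsection{Multiobjective optimizations and second-order conditions}\ \

From now on $F$ is smooth and \emph{coercive}, that is, each $f_i$ has compact sublevel sets. Its \emph{subproblems} are the maps $F_J:=(f_i)_{i\in J}$ with $\emptyset\ne J\subseteq I$. Let $\Delta\subset\IR^n$ be the standard simplex, and put $f_\lambda:=\sum_i\lambda_if_i$ for $\lambda\in\IR^n$. By Gordan's alternative, the set of Pareto critical points is
$$
P:=\{p\in M:\ df_\lambda(p)=0\mbox{ for some }\lambda\in\Delta\}.
$$
Given a metric, $\|v(p)\|=\min_{\lambda\in\Delta}\|\nabla f_\lambda(p)\|$; hence the validity of (KL) does not depend on the metric. When $df_\lambda(p)=0$, we set
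$$
H_\lambda(p):=\Hess f_\lambda(p),\qquad N(p,\lambda):=\bigcap_{i:\,\lambda_i>0}\ker df_i(p).
$$
We shall use the following conditions, all inherited by subproblems.
\begin{itemize}
\item[{\bf (R)}] $\rank dF(p)=n-1$ for each $p\in P$.
\item[{\bf (O)}] If $\lambda\in\Delta$ and $df_\lambda(p)=0$, then $H_\lambda(p)>0$ on $N(p,\lambda)$.
\item[{\bf (S)}] If $\lambda\in\Delta$ and $df_\lambda(p)=0$, then $H_\lambda(p)>0$ on $T_pM$.
\end{itemize}
Rescaling preserves coercivity, the set $P$, condition (R), and properties (a)--(c) of Definition \ref{def-convex}, in both directions.

\begin{proposition}\label{prop-O}
Suppose that {\rm (O)} holds. Then:

{\rm (i)} $h\circ F$ satisfies {\rm (S)} for some rescaling $h$.

{\rm (ii)} $P$ is compact, and if $p\in P$ and $F(q)\preceq F(p)$, then $q=p$.

{\rm (iii)} {\rm (KL)} holds at each point of $P$.
\end{proposition}

\begin{proof}
(i). Put $\kappa:=h''/h'$. At a critical point $p$ of $\sum\mu_ih(f_i)$, $\mu\in\Delta$, the Hessian is a positive multiple of $H_\lambda+\sum\lambda_i\kappa(f_i)df_i^2$, where $\lambda\in\Delta$ is proportional to $(\mu_ih'(f_i(p)))_i$. For each integer $j$, the pairs $(p,\lambda)$ with $df_\lambda(p)=0$ and $\min_if_i(p)\le j$ form a compact set, which is empty for very negative $j$. By Lemma \ref{lem-basic}(i), $H_\lambda+s_j\sum\lambda_idf_i^2>0$ on this set for some $s_j$. It suffices to take $\kappa$ smooth, positive and nondecreasing, with $\kappa(j-1)\ge s_j$ whenever the set is nonempty.

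(ii). Put $\bar F:=h\circ F$. By Lemma \ref{lem-basic}(iii), each $\bar f_\lambda$ has a unique critical point $p(\lambda)$, its unique minimizer. It is smooth in $\lambda$ by the implicit function theorem. As $P=p(\Delta)$, both claims follow.

(iii). For $p$ in a compact set and all $\lambda\in\Delta$,
$$
\varphi_{\bar F}(p)\le\bar f_\lambda(p)-\min\bar f_\lambda\le C\|\nabla\bar f_\lambda(p)\|^2 .
$$
The second inequality follows from Taylor's formula near the compact set $\{(p(\lambda),\lambda)\}$, and from a positive lower bound for the gradient elsewhere. Hence $\varphi_{\bar F}\le C\|v_{\bar F}\|^2$. Since $h'$ has a positive lower bound on the ranges of the $f_i$, we have $\varphi_F\le C'\varphi_{\bar F}$. Since $h'$ is locally bounded, $\|v_{\bar F}\|\le C''\|v_F\|$ on compact sets.
\end{proof}

That $P$ is a simplex under (R) is known for strongly convex problems \cite[Theorem 1.1]{HHIKT}, and the first part of the next proof follows the same argument.

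\begin{proposition}\label{prop-normal}
Suppose that {\rm (R)} and {\rm (S)} hold. There are a neighborhood $\Sigma$ of $\Delta$ in $\{\sum\lambda_i=1\}$ and coordinates $(\lambda,z)\in\Sigma\times\IR^{m-n+1}$ near $P$ in which $P=\Delta\times\{0\}$ and
\begin{equation}\label{normal}
F(\lambda,z)=F(\lambda,0)+\theta(\lambda,z)\one,\qquad\theta=O(|z|^2),\quad\theta_{zz}(\lambda,0)>0.
\end{equation}
At each $\lambda\in\Sigma\equiv\Sigma\times\{0\}$, the map $dF:T_\lambda\Sigma\to\lambda^\perp$ is an isomorphism, and on $T_\lambda\Sigma$ we have
\begin{equation}\label{H}
H:=H_\lambda=-\sum_i d\lambda_i\otimes df_i>0.
\end{equation}
\end{proposition}

\begin{proof}
By the implicit function theorem, $p(\lambda)$ extends to a convex neighborhood $\Sigma$ of $\Delta$ as a critical point of $f_\lambda$ with $H_\lambda>0$. Differentiating in a direction $\xi\in\one^\perp$ gives $H_\lambda(p'\xi,\cdot)=-df_\xi$. By (R), after shrinking $\Sigma$, the only linear relations among the $df_i$ at $p(\lambda)$ are the multiples of $\lambda$. So $df_\xi\ne0$ for $\xi\ne0$, and
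$$
df_\xi(p'\xi)=-H_\lambda(p'\xi,p'\xi)<0.
$$
Each $f_\xi$ is a linear function of $u:=(f_i-f_n)_{i<n}$. Therefore $u\circ p$ is an injective local diffeomorphism, and $\pi:=(u\circ p)^{-1}\circ u$ is a submersion near $p(\Sigma)$ with section $p$. The bundle $\ker d\pi$ along this section is trivial because $\Sigma$ is contractible. Hence $\lambda:=\pi$ can be completed to a chart $(\lambda,z)$ near $P$ with $p(\Sigma)=\{z=0\}$. The differences $f_i-f_n$ do not depend on $z$, so \eqref{normal} holds with $\theta=f_\lambda(\lambda,z)-f_\lambda(\lambda,0)$. The identity $H_\lambda(p'\xi,\cdot)=-df_\xi$ gives \eqref{H}, which shows that $dF$ is injective on $T_\lambda\Sigma$.
\end{proof}

We keep the names $F$ and $f_i$ for their restrictions to $\Sigma$. At a point of $\Sigma$ where $\lambda_k=0$, define the tangent vector $V_k$ by $dF(V_k)=e_k$. Then \eqref{H} and the symmetry of $H$ give
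\begin{equation}\label{Vk}
-d\lambda_k=H(V_k,\cdot).
\end{equation}
A connection on $\Sigma$ will always be extended by taking its product with the flat connection in $z$. By \eqref{normal},
\begin{equation}\label{block}
\partial_zf_i=0\quad\mbox{and}\quad\Hess f_i=\Hess(f_i|_\Sigma)\oplus\theta_{zz}\qquad\mbox{at }z=0.
\end{equation}

\subsection{Convex neighborhoods and compression into a shell}\ \

\begin{definition}
A \emph{convex neighborhood} of $P$ is a triple $(U,g,r)$, where $U\supset P$ is open, connected and relatively compact, $g$ is a metric near $\overline U$, and $r$ is a smooth function near $\overline U$ such that, for some $\bar r>0$,
\begin{equation}\label{r}
\Hess r>0\mbox{ on }\overline U,\quad r<0\mbox{ on }P,\quad r<\bar r\mbox{ on }U,\quad r=\bar r\mbox{ on }\partial U.
\end{equation}
\end{definition}

\begin{lemma}\label{lem-thicken}
In the setting of Proposition \ref{prop-normal}, let $Q\supseteq\Delta$ be a compact connected subset of $\Sigma$, given near $Q$ by finitely many smooth inequalities $\rho_j\le0$. Fix a torsion-free connection near $Q$. Suppose that each $\rho_j$ is level-convex on $Q\cap\{\rho_j=0\}$ or has identically zero Hessian, and that $\Hess k>0$ on $Q$ for some function $k$. Then there are a connected, relatively compact open set $U\supset P$ and a function $r$ satisfying \eqref{r}, with $\overline U$ in any prescribed neighborhood of $Q\times\{0\}$.
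\end{lemma}

\begin{proof}
Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. Since $\chi''/\chi'\to\infty$ as $t\downarrow0$, \eqref{finsler} shows that $r_0:=\sum_j\chi(\rho_j)+|z|^2$ has positive semidefinite Hessian on a small compact neighborhood of $Q\times\{0\}$. There it vanishes only on $Q\times\{0\}$. We may assume $k<0$. For small $\varepsilon>0$, the function $r:=r_0+\varepsilon k$ has positive definite Hessian and exceeds some $\bar r>0$ on the boundary of that neighborhood. Take for $U$ the component of $\{r<\bar r\}$ containing $Q\times\{0\}$.
\end{proof}

Let $(U,g,r)$ be a convex neighborhood, and put $U_c:=\{x\in U:r(x)<c\}$. By Lemma \ref{lem-basic}(iii), these sets are connected and $dr\ne0$ on $U\setminus U_0$. For $0\le c'<c\le\bar r$, a \emph{completion of $g$ on $U_c$ beyond $c'$} is a metric $e^{2\psi(r)}g$, where $\psi$ is smooth and nondecreasing on $(-\infty,c)$, vanishes on $(-\infty,c']$, and satisfies $\int_{c'}^ce^\psi=\infty$. It is complete because $\|dr\|_g$ is bounded. By \eqref{conformal}, $r$ is level-convex for it, so $r$ has no interior maximum along a nonconstant geodesic. In particular, by the Hopf-Rinow theorem, any two points of $\overline{U_0}$ are joined by a $g$-geodesic in $\overline{U_0}$.

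\begin{lemma}\label{lem-flow}
Suppose that $F$ is strictly pseudo-convex on a convex neighborhood $(U,g,r)$. Then there are $\delta\in(0,\bar r)$ and a complete vector field $X$ on $M$, with flow $X_t$, such that
$$
dF(X)\succ0\mbox{ on }M\setminus U_0,\qquad dr(X)>0\mbox{ on }Z:=\overline{U_\delta}\setminus U_0 .
$$
The map $(y,t)\mapsto X_t(y)$ is a diffeomorphism of $\partial U_0\times[0,\infty)$ onto $M\setminus U_0$.
\end{lemma}

\begin{proof}
Let $p\in\partial U_0$. A minimizer $q$ of $\sum f_i$ on $\{F\preceq F(p)\}$ belongs to $P$. The final velocity $w$ of a geodesic from $q$ to $p$ in $\overline{U_0}$ satisfies $dF(w)\succ0$ and $dr(w)>0$. At every other point of $M\setminus U_0$ there is a vector with $dF(w)\succ0$, as $P\subset U_0$. A partition of unity gives $X$, and multiplication by a positive function makes it complete. Its orbits cross $\partial U_0$ only outwards, hence at most once. The backward orbit of any $x\notin U_0$ reaches $\partial U_0$, because $df_1(X)$ has a positive lower bound on the compact set $\{f_1\le f_1(x)\}\setminus U_0$. The last assertion follows.
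\end{proof}

Put $G(x,t):=F(X_t(x))$. Then $\partial_tG\succ0$ on $Z\times[0,\infty)$, and by coercivity $G_i(x,t)\to\infty$ as $t\to\infty$, uniformly on $Z$. The next lemma places all of $M\setminus U_0$ in a thin shell around $U_0$. Encoding a configuration near the boundary of a convex set has a discrete precedent in \cite{CGIK}.

\begin{lemma}\label{lem-shell}
In the setting of Lemma \ref{lem-flow}, let $\Lambda\ge1$ and $\underline t>0$. There are arbitrarily small $r_*\in(0,\delta)$ and smooth nondecreasing functions $\tau$ from $(-\infty,r_*)$ onto $[0,\infty)$, vanishing exactly on $(-\infty,0]$, with the following properties. Write $\sigma:=\tau\circ r$ and $\Omega:=U_{r_*}$.

{\rm (i)} $\Phi(x):=X_{\sigma(x)}(x)$ is a diffeomorphism of $\Omega$ onto $M$.

{\rm (ii)} Along unit speed $g$-geodesics, $\sigma''\ge\Lambda(\sigma+|\sigma'|+\sigma'^2)$.

{\rm (iii)} $\tilde F:=F\circ\Phi$ satisfies $\Hess\tilde f_i(x)\ge(\Hess_xG_i)(x,\sigma(x))$ on $\Omega$.

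{\rm (iv)} $\Hess\tilde f_i>0$ and $\langle\nabla r,\nabla\tilde f_i\rangle>0$ wherever $\sigma\ge\underline t$.
\end{lemma}

\begin{proof}
Choose a continuous function $E\ge\Lambda$ on $[0,\infty)$ such that, on $Z\times[0,\infty)$, the quantity $\min\{1,\underline t\}E(t)\,\partial_tG_i$ exceeds each of
$$
\|\Hess_xG_i\|,\quad2\|d_x\partial_tG_i\|,\quad|\partial_t^2G_i|,\quad\|d_xG_i\|/\|dr\|.
$$
Choose a smooth function $\omega>0$ on $(0,\infty)$, equal to $t\log^2t$ near $0$, with $\omega'\ge E^2(1+\omega)$ and $\omega\ge Et$. These inequalities hold near $0$, and are maintained by letting $\omega$ grow fast enough. Note that $\int_0^\infty dt/\omega<\infty$. Let $\Hess r\ge\mu g$ on $U$ with $\mu>0$, and let $K\ge\max\{1,2/\mu\}$. Define
$$
r_*:=\int_0^\infty\frac{dt}{K\omega(t)},\qquad\int_0^{\tau(s)}\frac{dt}{K\omega(t)}=s\quad(0<s<r_*).
$$
Then $r_*\to0$ as $K\to\infty$. For small $s>0$ we have $\tau(s)=e^{-1/(Ks)}$, so $\tau$ extends smoothly by zero.

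On $\overline{U_0}$, the map $\Phi$ and its differential are the identity. In the coordinates $(y,t)$ of Lemma \ref{lem-flow}, it is $(y,t)\mapsto(y,t+\tau(r(X_ty)))$, defined until $r(X_ty)$ reaches $r_*$. Since $dr(X)>0$ on $Z$, (i) follows.

Along a unit speed geodesic $x(s)$ put $a:=dr(\dot x)$. Where $\sigma>0$, we have $\tau'=K\omega\ge KE\sigma$ and $\tau''\ge E^2(K+\tau')\tau'$, with $E=E(\sigma)$. As $\sigma'=\tau'a$,
$$
\sigma''\ge\tau''a^2+\mu\tau'\ge E^2\sigma'^2+\tau'\Big(KE^2a^2+\frac\mu2\Big)+\frac\mu2\tau'\ge E(\sigma'^2+|\sigma'|+\sigma).
$$
Where $\sigma=0$, all its derivatives vanish. This proves (ii). Next, by the choice of $E$,
\begin{align*}
(\tilde f_i\circ x)''&=\Hess_xG_i(\dot x,\dot x)+2\sigma'\,d_x\partial_tG_i(\dot x)+\sigma'^2\partial_t^2G_i+\sigma''\partial_tG_i\\
&\ge\Hess_xG_i(\dot x,\dot x)+E\sigma\,\partial_tG_i.
\end{align*}
This gives (iii) and the first part of (iv). The second part follows from $\nabla\tilde f_i=\nabla_xG_i+\tau'\partial_tG_i\nabla r$ and $\tau'\ge E\sigma$.
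\end{proof}

\section{Global pseudo-convexity for an arbitrary number of objectives}

We first look for a chart in which the Pareto set is convex and the objectives are convex in the critical directions. Assume (R) and (S). For $\lambda\in\Delta$, put
$$
N_\lambda:=\operatorname{span}\{V_k:\lambda_k=0\}=\{w\in T_\lambda\Sigma:df_i(w)=0\mbox{ whenever }\lambda_i>0\}.
$$

\begin{lemma}\label{lem-chart}
There are a chart on a neighborhood of $\Delta$ in $\Sigma$ and functions $\rho_k$, each the product of $-\lambda_k$ with a smooth positive function, such that
\begin{align}
&D^2\rho_k>0\quad\mbox{on }\Delta\cap\{\lambda_k=0\}\quad(k\in I),\label{facet}\\
&D^2F(w,w)\succ0\quad\mbox{for all }\lambda\in\Delta,\ w\in N_\lambda\setminus\{0\}.\label{critical}
\end{align}
\end{lemma}

\begin{proof}
Begin with the coordinate $u\in\one^\perp$ given by $\lambda=\frac1n\one+(1+\frac14|u|^2)u$, and set
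$$
\rho_k:=-\frac{\lambda_k}{1+\frac14|u|^2}=-u_k-\frac1{n(1+\frac14|u|^2)}.
$$
Its Hessian is positive definite for $|u|^2<4/3$, and $|u|\le1$ on $\Delta$. Thus \eqref{facet} holds. Let $\Delta_J$ be the set of $\lambda\in\Delta$ with support $J$. We arrange \eqref{critical} on the faces $\Delta_J$ one at a time, in order of increasing $|J|$, while preserving \eqref{facet}. On $\Delta_I$ there is nothing to prove.

Fix $J\ne I$ and put $\rho:=(\rho_k)_{k\notin J}$. Let $\lambda\in\Delta_J$. By \eqref{Vk}, the matrix $(d\rho_k(V_l))_{k,l\notin J}$ is positive definite. So $d\rho$ maps $N_\lambda$ isomorphically onto $\IR^{I\setminus J}$, and Lemma \ref{lem-basic}(ii) gives $W\in N_\lambda$ with $dF(W)\succeq0$ and $d\rho(W)\succ0$. The vector $H(w,w)\one-D^2F(w,w)$ lies in $\lambda^\perp$. Hence it equals $dF(T_0(d\rho\,w))$ for $w\in N_\lambda$, where $T_0$ is a quadratic map from $\IR^{I\setminus J}$ to $T_\lambda\Sigma$. For large $s$, the quadratic map $T(\xi):=T_0(\xi)+s|\xi|^2W$ satisfies
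\begin{equation}\label{T}
D^2F(w,w)+dF(T(d\rho\,w))\succ0,\qquad d\rho(T(\xi))\succ0
\end{equation}
for all nonzero $w\in N_\lambda$ and $\xi$. These conditions are open, and convex in $T$, so $T$ can be chosen smoothly on $\Delta_J$.

The boundary of $\Delta_J$ has already been treated. By continuity, \eqref{critical} therefore holds on $\Delta_J$ outside a compact subset. Multiply $T$ by a compactly supported cutoff with values in $[0,1]$, equal to $1$ on that subset. The first inequality in \eqref{T} remains true on $\Delta_J$, and the second holds weakly. Extend $T$ smoothly to the chart, with compact support in $\{\lambda_j>0\mbox{ for all }j\in J\}$.

Let $\chi_0:\IR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\eta>0$ put $\chi(s):=\chi_0(\log s/\log\eta)$ and $\chi(0):=1$. Then $\chi$ is supported in $[0,\eta]$, and $|s\chi'|+|s^2\chi''|\to0$ uniformly as $\eta\to0$. Consequently
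$$
\Psi:={\rm id}+\tfrac12\chi(|\rho|)\,T(\rho)
$$
tends to the identity in $C^1$, and is a compactly supported diffeomorphism for small $\eta$. For each smooth function $f$,
\begin{equation}\label{change}
D^2(f\circ\Psi)(w,w)=D^2f(w,w)+\chi(|\rho|)\,df(T(d\rho\,w))+o(1)|w|^2
\end{equation}
uniformly as $\eta\to0$. On $\Delta_J$, both $\Psi$ and its differential are the identity, and the error term vanishes.

Compose the chart with $\Psi^{-1}$. By \eqref{T} and \eqref{change}, condition \eqref{critical} now holds on $\Delta_J$. The faces treated earlier and the facets $\{\lambda_k=0\}$ with $k\in J$ miss the support of $T$. For $k\notin J$, the term added to $D^2\rho_k$ is at least $-o(1)$, since its support shrinks to a compact subset of $\Delta_J$. Thus \eqref{facet} persists for small $\eta$.
\end{proof}

\begin{theorem}\label{thm-pseudo}
Let $F:M\to\IR^n$ be smooth and coercive, and suppose that {\rm (R)} and {\rm (O)} hold. Then $F$ is strictly pseudo-convex on $M$ for some complete Riemannian metric.
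\end{theorem}

\begin{proof}
By Proposition \ref{prop-O}, we may assume (S). Use the chart of Lemma \ref{lem-chart}, together with $z$, to identify a neighborhood of $P$ with an open subset of $\IR^m$. We claim that for all distinct $p,q$ close enough to $P$,
\begin{equation}\label{local}
F(q)\preceq F(p)\quad\Longrightarrow\quad dF(p)(p-q)\succ0.
\end{equation}
Otherwise there are an index $i$ and points $p_j\ne q_j$, converging to $p,q\in P$, with $F(q_j)\preceq F(p_j)$ and $df_i(p_j)(q_j-p_j)\ge0$. By Proposition \ref{prop-O}(ii), $q=p$. By Taylor's formula, a limit $w$ of the directions of $q_j-p_j$ satisfies $dF(p)w\preceq0$ and $D^2f_i(p)(w,w)\le0$. Write $p=(\lambda,0)$. As $df_\lambda(p)=0$, the first relation shows that the $\Sigma$-component of $w$ lies in $N_\lambda$. The second then contradicts \eqref{block} and \eqref{critical}.

Lemma \ref{lem-thicken}, with $Q=\Delta$ and $k$ the squared norm, gives a convex neighborhood $(U,g,r)$ on which \eqref{local} holds, where $g$ is Euclidean. Let $D^2r\ge\mu g$ with $\mu>0$, and take $X$, $\delta$, $Z$ and $G$ from Section 2.4. We choose constants in the following order.

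First, $\ell_0>0$ is small and $\Lambda$ is large, depending only on these data, as required in Case 3 below. Second, by \eqref{local} and compactness, there is $t_0\in(0,\ell_0]$ such that
\begin{equation}\label{long}
F(q)\preceq G(p,t)\quad\Longrightarrow\quad d_xG(p,t)(p-q)\succ0
\end{equation}
whenever $p,q\in\overline{U_\delta}$, $|p-q|\ge\ell_0$ and $0\le t\le t_0$. Third, $t_1>t_0$ is such that
\begin{equation}\label{t1}
\min_ZG_i(\cdot,t_1)>\max_{\overline{U_\delta}\times[0,t_0]}G_i\qquad(i\in I).
\end{equation}
Finally, apply Lemma \ref{lem-shell} with $\underline t=t_0/2$, taking $r_*<\mu\ell_0^2/2$ so small that
\begin{equation}\label{close}
G(y,t_0/2)\prec G(y',t_0)\quad\mbox{for }y,y'\in Z\mbox{ with }|y-y'|^2\le8r_*/\mu.
\end{equation}
Let $\hat g$ be a completion of $g$ on $\Omega$ beyond $\tau^{-1}(t_1)$. By Lemma \ref{lem-shell}(iv) and \eqref{conformal}, each $\tilde f_i$ is level-convex for $\hat g$ on $\{\sigma\ge t_0/2\}$. It suffices to show that $\tilde F$ is strictly pseudo-convex on $(\Omega,\hat g)$, since $\hat g$ can then be transported to $M$ by $\Phi$.

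Let $x:[0,\ell]\to\Omega$ be a unit speed $\hat g$-geodesic from $q$ to $p$, and regard $\tilde F$ and $\sigma$ as functions of its parameter. Suppose, for a contradiction, that
\begin{equation}\label{contra}
\tilde F(0)\preceq\tilde F(\ell)\quad\mbox{and}\quad\tilde f_i'(\ell)\le0\mbox{ for some }i.
\end{equation}

\emph{Case 1: $\sigma(\ell)\ge t_0$.} Let $[s_0,\ell]$ be the maximal final interval on which $\sigma\ge t_0/2$. There $\tilde f_i''>0$ at every zero of $\tilde f_i'$, so $\tilde f_i'<0$ on $[s_0,\ell)$. Hence $\tilde f_i(s_0)>\tilde f_i(\ell)$, which forces $s_0>0$ and $\sigma(s_0)=t_0/2$. Since $\tilde f_i\le\tilde f_i(s_0)$ on $[s_0,\ell]$, \eqref{t1} gives $\sigma<t_1$ there. This part of $x$ is thus a straight segment in $\{0\le r<r_*\}$, and its squared length is at most $8r_*/\mu$. Now \eqref{close} gives $\tilde f_i(s_0)<G_i(p,t_0)\le\tilde f_i(\ell)$, a contradiction.

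In the remaining cases $\sigma(\ell)<t_0$. Then $\sigma(0)<t_1$ by \eqref{t1} and \eqref{contra}. Since $r$ has no interior maximum along $x$, the whole geodesic lies in $\{\sigma<t_1\}$. Thus $x(s)=q+sw$ with $|w|=1$, and $\sigma$ is convex in $s$.

\emph{Case 2: $\sigma(\ell)<t_0$ and $\ell\ge\ell_0$.} We have $F(q)\preceq\tilde F(0)\preceq G(p,\sigma(\ell))$, so $d_xG(p,\sigma(\ell))w\succ0$ by \eqref{long}. If $r(p)\le0$, then $\sigma'(\ell)=0$. Otherwise
$$
dr(p)(p-q)\ge r(p)-r(q)+\mu\ell_0^2/2>0,
$$
and so $\sigma'(\ell)\ge0$. In both situations $\tilde F'(\ell)=d_xG\,w+\sigma'(\ell)\partial_tG\succ0$, contrary to \eqref{contra}.

\emph{Case 3: $\sigma(\ell)<t_0$ and $\ell<\ell_0$.} By \eqref{local}, the segment is not contained in $U_0$, so it contains a point $y\in Z$. Below, $C$ and the implied constants depend only on $F$, $X$, $Z$ and the chart. From
$$
G_1(q,\sigma(0))\le G_1(p,\sigma(\ell))\le f_1(q)+C\ell_0
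$$
and $\partial_tG_1>0$ on $Z\times[0,\infty)$, we get $\sigma(0)\le C\ell_0$ when $\ell_0$ is small. By convexity, $\sigma\le C\ell_0$ on $[0,\ell]$ and $\ell\sigma'(\ell)\ge\sigma(\ell)-\sigma(0)\ge-C\ell_0$. Also $\sigma'(\ell)\le C$, because $\tilde f_i'(\ell)\le0$. Therefore the curve $c(s):=\Phi(x(s))$ and the point $q':=c(\ell)-\ell c'(\ell)$ lie within distance $C\ell_0$ of $y$, in a ball contained in $U$.

As $X_0$ is the identity, differentiating $c(s)=X_{\sigma(s)}(x(s))$ twice gives
$$
c''=\sigma''X(c)+O(\sigma+|\sigma'|+\sigma'^2)=\sigma''\,(X(y)+e),\qquad|e|\le C(\ell_0+\Lambda^{-1}),
$$
where we used Lemma \ref{lem-shell}(ii). Hence $c(0)-q'=\int_0^\ell s\,c''(s)\,ds$ is a nonnegative multiple of a vector within $C(\ell_0+\Lambda^{-1})$ of $X(y)$. Recall that $dF(X)\succ0$ on the compact set $Z$. For $\ell_0$ small and $\Lambda$ large, all objectives are therefore nondecreasing along the segment from $q'$ to $c(0)$. Thus
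$$
F(q')\preceq F(c(0))\preceq F(c(\ell)).
$$
Moreover $q'\ne c(\ell)$, since $\Phi$ is a diffeomorphism. By \eqref{local}, $\tilde F'(\ell)=dF(c(\ell))c'(\ell)\succ0$. This contradicts \eqref{contra} and finishes the proof.
\end{proof}

\begin{remark}
In this metric, if $q\ne p$ and $F(q)\preceq F(p)$, every direction $-\nabla f_\lambda(p)$ with $\lambda\in\Delta$ makes an acute angle with every geodesic from $p$ to $q$. This is the first-order property on which the quasi-Fej\'er arguments in \cite{BFO,BCS,WWL} rest.
\end{remark}

\section{Global strong convexity for three objectives}

In the next three lemmas $n=3$, conditions (R) and (S) hold, and we work on the surface $\Sigma$. We sweep a slightly enlarged Pareto triangle by curves along which $f_3$ is traded against $f_1$ and $f_2$. Stretching these curves makes the three objectives and two sides of the triangle convex. The third side is then made convex by curving the metric.

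\begin{lemma}\label{lem-sweep}
There are a compact curvilinear triangle $Q=\{\rho_1,\rho_2,\rho_3\le0\}\supset\Delta$, with $\rho_3=-\lambda_3$ and sides $S_j:=Q\cap\{\rho_j=0\}$, and a chart $(x,t)$ near $Q$, with the following properties.

{\rm (i)} $S_1\cap S_2=\{e_3\}$, and the other two corners of $Q$ lie outside $\Delta$.

{\rm (ii)} For $j=1,2$, the covectors $d\rho_j$ and $df_3$ are independent on $S_j\setminus\{e_3\}$.

{\rm (iii)} For $j=1,2$, we have $\partial_tf_j=-\alpha_j\lambda_3$ with $\alpha_j$ smooth and positive, and $\partial_t\rho_j<0$ on $S_j$. Moreover $\partial_tf_3>0$ on $Q\setminus\{e_3\}$, and $\partial_t\rho_3>0$ on $S_3$.

{\rm (iv)} Each nonempty set $Q\cap\{x={\rm const}\}$ is a segment ending on $S_3$. The extreme values of $x$ on $Q$ are attained only at the endpoints of $S_3$.
\end{lemma}

\begin{proof}
At the vertex $e_1$ put $H_{jk}:=H(V_j,V_k)$ for $j,k\in\{2,3\}$, and $a:=\sqrt{H_{22}/H_{33}}$. Choose a smooth function $\zeta$ vanishing on $[\eta,\infty)$, with $-a\le\zeta'\le0$ and $\zeta'(0)=-a$. Set $\rho_2:=-\lambda_2-\zeta(\lambda_3)$, and define $\rho_1$ symmetrically, using the vertex $e_2$. Since $0<\zeta(0)\le a\eta$, for small $\eta$ this defines a triangle $Q\subset\Sigma$ satisfying (i).

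By \eqref{Vk}, a vector $w$ at $e_1$ with $d\lambda_3(w)=-1$ and $d\lambda_2(w)=-a'\in[-a,0]$ satisfies
$$
df_3(w)=\frac{H_{22}-a'H_{23}}{H_{22}H_{33}-H_{23}^2}>0.
$$
For small $\eta$, continuity gives (ii) on the part of $S_2$ where $\lambda_3\le\eta$. On the rest of $S_2\setminus\{e_3\}$ we have $\lambda_2=0$, $\ker df_3=\IR V_2$ and $d\rho_2(V_2)=H(V_2,V_2)>0$. By symmetry, (ii) follows. Also $(-d\lambda_2+a\,d\lambda_3)(V_3)=H_{23}-aH_{33}<0$ at $e_1$. So, for small $\eta$,
\begin{equation}\label{corner}
d\rho_j(V_3)<0\quad\mbox{at the corner }S_j\cap S_3\quad(j=1,2).
\end{equation}

For $\alpha\in\IR^2$ define the vector field $V^\alpha$ by
$$
dF(V^\alpha)=(-\alpha_1\lambda_3,\ -\alpha_2\lambda_3,\ \alpha_1\lambda_1+\alpha_2\lambda_2)\in\lambda^\perp.
$$
We claim that at each point of $Q$ there is $\alpha\succ0$ such that $df_3(V^\alpha)>0$ unless the point is $e_3$, and $d\rho_j(V^\alpha)<0$ if the point lies on $S_j$, $j=1,2$.

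Off $S_1\cup S_2$, take $\alpha=(1,1)$. The same choice works at the endpoints of $S_3$, by \eqref{corner}. At $e_3$ we have $V^\alpha=-\alpha_1V_1-\alpha_2V_2$, and \eqref{Vk} and Lemma \ref{lem-basic}(ii) provide $\alpha$. At the remaining points of $S_2$, consider $\alpha^0:=(-\lambda_2,\lambda_1)\succeq0$. The vector $V^{\alpha^0}$ is nonzero and lies in $\ker df_3$, so $d\rho_2(V^{\alpha^0})\ne0$ by (ii). For $\lambda_3\ge\eta$ it equals $-\lambda_1\lambda_3V_2$, so the sign is negative there, and hence along the whole open side. Take $\alpha=\alpha^0+\varepsilon(1,1)$ with $\varepsilon>0$ small. The side $S_1$ is symmetric, and the claim is proved.

Each choice remains valid at nearby points of $Q$; at $e_3$ this uses that $Q=\Delta$ locally. The conditions are convex in $\alpha$. A partition of unity thus gives a smooth $\alpha\succ0$ near $Q$ for which $V:=V^\alpha$ satisfies all of them. On $S_3$, $V$ is a positive multiple of $V_3$, so $d\rho_3(V)>0$ by \eqref{Vk}.

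The function $t:=f_3-f_1-f_2$ satisfies $dt(V)>0$ on $Q$. Scale $\alpha$ so that $dt(V)=1$. The field $V$ enters $Q$ through $S_1$ and $S_2$, so every forward orbit in $Q$ reaches $S_3$, and does so transversally. Let $x$ be the value of $\lambda_2$ at that exit point. By transversality, $x$ extends smoothly near $Q$, with $dx\ne0$ and $dx(V)=0$. The map $(x,t)$ is a local diffeomorphism and is injective on $Q$. Hence it is a chart near $Q$, with $\partial_t=V$. This gives (iii) and the first part of (iv). The second part holds because, by \eqref{corner}, the backward orbits of the endpoints of $S_3$ leave $Q$ at once.
\end{proof}

\begin{lemma}\label{lem-stretch}
There is a chart $(x,y)$ near $Q$, with $\partial_y$ a positive multiple of $\partial_t$, in which $f_1,f_2,f_3$ are level-convex on $Q$, and $\rho_j$ is level-convex on $S_j$ for $j=1,2$.
\end{lemma}

\begin{proof}
Replacing $t$ by $t-sx^2/2$ leaves $\partial_t$ unchanged and adds $s\,\partial_tf_3\,dx^2$ to $D^2f_3$. On $Q\setminus\{e_3\}$ we have $\partial_tf_3>0$, so $dx\ne0$ on $\ker df_3\setminus\{0\}$. At $e_3$ we have $df_3=0$ and $D^2f_3=H>0$. By Lemma \ref{lem-basic}(i), we may therefore assume that $f_3$ is level-convex on $Q$ in the chart $(x,t)$. By \eqref{finsler}, some function $k=e^{s'f_3}$ with $s'>0$ has $D^2k>0$ on $Q$.

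For $K\ge1$ put $y:=t+e^{Kk}$. Since $k_t\ge0$ on $Q$, Lemma \ref{lem-sweep}(iv) shows that $(x,y)$ is a chart near $Q$. By the chain rule, the Hessian of a function $u$ in this chart is
\begin{equation}\label{stretch}
D_K^2u=D^2u-\frac{u_t}{y_t}D^2y=D^2u-u_t\,\frac{D^2k+K\,dk^2}{k_t+K^{-1}e^{-Kk}}.
\end{equation}
On $\ker dk$ this gives $D_K^2k=D^2k/y_t>0$. So $f_3$ remains level-convex for every $K$.

Now let $u$ be $f_j$ on $Q$ or $\rho_j$ on $S_j$, where $j\in\{1,2\}$. Then $u_t\le0$, so \eqref{stretch} is nondecreasing in $K$. By Lemma \ref{lem-basic}(i), it suffices to show that $\lim_{K\to\infty}D_K^2u(w,w)>0$ for each nonzero $w\in\ker du$. There are three cases.

If $u_t<0$, and $dk(w)\ne0$ or $k_t=0$, then the limit is $+\infty$. By Lemma \ref{lem-sweep}(ii), this covers $u=\rho_j$ entirely.

Suppose $u=f_j$, $u_t<0$, $k_t>0$ and $dk(w)=0$. Then $df_j+c\,df_3=0$ with $c:=-u_t/\partial_tf_3>0$, so $e_j+ce_3=(1+c)\lambda$. The limit equals
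$$
D^2(f_j+cf_3)(w,w)=(1+c)H(w,w)>0.
$$

Finally, suppose $u=f_j$ and $u_t=0$. Then the point lies on $S_3$, and $D_K^2u=D^2u$. If $du=0$, the point is $e_j$ and $D^2u=H>0$. Otherwise $w$ is a multiple of $\partial_t$, and Lemma \ref{lem-sweep}(iii) gives $u_{tt}=\alpha_j\partial_t\rho_3>0$.
\end{proof}

Along $S_3$ the direction $\partial_y$ points outwards, increases $f_3$, and leaves $f_1$ and $f_2$ unchanged to first order. An acceleration in this direction can thus make $S_3$ convex at no cost. We realize it by the familiar device of obtaining Newtonian trajectories as limits of geodesics.

\begin{lemma}\label{lem-metric}
There is a convex neighborhood $(U,g,r)$ of $P$ in $M$ such that $f_1,f_2,f_3$ are level-convex on $\overline U$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-sweep}(i) and (iv), there are numbers $x_-<x_+$ such that the connected set $Q':=Q\cap\{x_-\le x\le x_+\}$ contains $\Delta$ but not the endpoints of $S_3$. For a smooth function $b$, consider the torsion-free connection whose Hessian in the chart $(x,y)$ is
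\begin{equation}\label{force}
\Hess u=D^2u+b\,u_y\,dx^2.
\end{equation}
We want all $f_i$ to be level-convex on $Q'$, and each $\rho_j$ on $S_j\cap Q'$. Off $S_3$, the value $b=0$ works by Lemma \ref{lem-stretch}. A point of $S_3\cap Q'$ lies on no other side, and there
$$
\partial_yf_1=\partial_yf_2=0,\qquad\partial_yf_3>0,\qquad\partial_y\rho_3>0,
$$
so any sufficiently large $b$ works. Each choice remains valid at nearby points of $Q'$, and the conditions are convex in $b$. A partition of unity gives a suitable $b$ with compact support in the $(x,y)$-plane.

For this connection $\Hess x=0$, and $\Hess e^{sf_1}>0$ on $Q'$ for large $s$. By \eqref{block}, the $f_i$ are level-convex on a neighborhood of $Q'\times\{0\}$ in $M$. Lemma \ref{lem-thicken} provides $U$ and $r$ satisfying \eqref{r}, with $\overline U$ inside this neighborhood.

Choose a smooth function $B(x,y)$ with $B_y=b$. For small $\varepsilon>0$, consider the metric
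$$
g_\varepsilon:=(1+2\varepsilon B)\,dx^2+\varepsilon\,dy^2+|dz|^2
$$
near $\overline U$. Its Christoffel symbols are $\Gamma^y_{xx}=-b$ and $\Gamma^x_{xx},\Gamma^x_{xy}=O(\varepsilon)$, and all others vanish. So its Levi-Civita connection converges uniformly on $\overline U$ to the product of \eqref{force} with the flat connection in $z$. The required Hessian inequalities are strict, so they hold for $g:=g_\varepsilon$ when $\varepsilon$ is small.
\end{proof}

\begin{theorem}\label{thm-strong}
Let $F:M\to\IR^n$ be smooth and coercive with $n\le3$, and suppose that {\rm (R)} and {\rm (O)} hold. Then there are a complete Riemannian metric on $M$ and a rescaling $h$ for which $h\circ F$ is strongly convex on $M$. In particular, $F$ is quasi-convex on $M$ for this metric.
\end{theorem}

\begin{proof}
A composition of rescalings is a rescaling, so we may assume (S). There is a convex neighborhood $(U,g,r)$ on whose closure all $f_i$ are level-convex. For $n=3$ this is Lemma \ref{lem-metric}. For $n\le2$, use the coordinates $(f_i-f_n)_{i<n}$ on $\Sigma$. In them $D^2f_i=H$ and $\Delta$ is a point or an interval, so Lemma \ref{lem-thicken} and \eqref{block} apply directly.

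By \eqref{finsler}, after another rescaling $\Hess f_i>0$ on $\overline U$ for all $i$. Then $F$ is strictly pseudo-convex on $U$, and Lemma \ref{lem-flow} applies. Choose $\underline t>0$ such that $\Hess_xG_i>0$ on $\overline{U_\delta}\times[0,\underline t]$ for all $i$, and apply Lemma \ref{lem-shell}. By its parts (iii) and (iv), $\Hess\tilde f_i>0$ on all of $\Omega$. Let $\hat g$ be a completion of $g$ on $\Omega$ beyond $\tau^{-1}(\underline t)$. By part (iv) and \eqref{conformal}, each $\tilde f_i$ is level-convex on $(\Omega,\hat g)$.

Transporting $\hat g$ by $\Phi$, we obtain a complete metric on $M$ for which all $f_i$ are level-convex everywhere. With $\kappa=h''/h'$,
$$
\Hess(h\circ f_i)=h'(f_i)\big(\Hess f_i+\kappa(f_i)\,df_i^2\big).
$$
By \eqref{finsler} and coercivity, the second factor is positive definite on $M$ if $\kappa$ is large and grows fast enough. It then has a positive lower bound on each sublevel set of $f_i$, which persists when $\kappa$ is increased. Increasing $\kappa$ further and multiplying $h$ by a constant makes $h'$ exceed any prescribed locally bounded function on the ranges of the $f_i$. So we can arrange that $\Hess(h\circ f_i)$ dominates the metric for every $i$.
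\end{proof}

\section{Characterization of hidden convexity for generic problems}

The smooth coercive maps $M\to\IR^n$ form an open set $\mathcal C$ in the Whitney $C^\infty$ topology. We recall a standard consequence of Thom's transversality theorem \cite{GG}: if $r<\min\{m,n\}$ and $(m-r)(n-r)>m$, then the maps of rank greater than $r$ at every point form an open dense set. For $r=n-2$, the inequality reads $m\ge2n-3$.

\begin{theorem}\label{thm-main}
Let $m\ge2n-3$. There is an open dense subset $\mathcal G$ of $\mathcal C$ such that the following assertions are equivalent for each $F\in\mathcal G$.

{\rm (a)} No subproblem of $F$ has a spurious Pareto critical point.

{\rm (b)} Each subproblem satisfies {\rm (KL)} at each of its Pareto critical points.

{\rm (c)} For some complete metric, $F$ satisfies {\rm (Q)} at each Pareto critical point.

{\rm (d)} For each subproblem there is a complete metric for which it is pseudo-convex on $M$.

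\noindent If $n\le3$, they are also equivalent to each of the following.

{\rm (e)} For some complete metric, $F$ is quasi-convex on $M$.

{\rm (f)} For some complete metric and some rescaling $h$, $h\circ F$ is strongly convex on $M$.
\end{theorem}

\begin{proof}
Let $\mathcal R$ be the open dense set of $F\in\mathcal C$ with $\rank dF\ge n-1$ everywhere. For such $F$, we have $\rank dF_J\ge|J|-1$ for each $J$, and (R) holds. Let $\mathcal S$ consist of those $F\in\mathcal R$ for which there are $p\in M$, $\lambda\in\Delta$ and $w$ with
\begin{equation}\label{bad}
df_\lambda(p)=0,\quad H_\lambda(p)\mbox{ nonsingular},\quad w\in N(p,\lambda),\quad H_\lambda(p)(w,w)<0.
\end{equation}
Write $J$ for the support of $\lambda$. Under a small perturbation of $F$, the nondegenerate critical point of $f_\lambda$ persists. The rank of $dF_J$ at that point stays equal to $|J|-1$, so $N(p,\lambda)=\ker dF_J(p)$ varies continuously. Hence $\mathcal S$ is open, and $\mathcal G:=\mathcal S\cup(\mathcal R\setminus\overline{\mathcal S})$ is open and dense.

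Suppose that $F\in\mathcal R$ violates (O) at $(p,\lambda)$. Take a compactly supported function equal to $|\cdot-p|^2$ near $p$ in some chart, and subtract $\varepsilon$ times this function from each objective. For all small $\varepsilon>0$ the result lies in $\mathcal S$, so $F\in\overline{\mathcal S}$. Thus each $F\in\mathcal G$ either belongs to $\mathcal S$ or satisfies (O). We show that all the assertions fail in the first case and hold in the second.

Let $F\in\mathcal S$. Since $dF_J(p)$ has range $\lambda_J^\perp$, in a chart there is a vector $a$ with
$$
D^2f_i(w,w)+df_i(a)=H_\lambda(w,w)<0\qquad(i\in J).
$$
Then $F_J(p+sw+s^2a/2)\prec F_J(p)$ for small $s\ne0$, so $p$ is spurious for $F_J$ and (a) fails. Each of (b) and (d) implies (a): the former because $v=0$ at Pareto critical points, the latter by the Hopf-Rinow theorem. For any metric, \eqref{bad} gives an index $i\in J$ with $df_i(w)=0$ and $\Hess f_i(w,w)<0$. So $f_i$ has a strict local maximum at $p$ along a geodesic, and (c), (e) and (f) fail too.

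Now let $F$ satisfy (O). Then every subproblem satisfies (R) and (O). Assertions (a) and (b) follow from Proposition \ref{prop-O}, and (d) from Theorem \ref{thm-pseudo}. For $n\le3$, (e) and (f) follow from Theorem \ref{thm-strong}. For (c), rescale so that (S) holds. By the proof of Proposition \ref{prop-normal}, $((f_i-f_n)_{i<n},z)$ is a chart near $P$. In it all $D^2f_i$ coincide, so they equal $H_\lambda>0$ on $P$. Any complete metric which is Euclidean in this chart near $P$ gives (c).
\end{proof}

\begin{remark}
Assertion (b) does not depend on the metric. So, for $F\in\mathcal G$, if the hypothesis (Q) of \cite[Theorem 5.1(i)]{WWL} holds at all Pareto critical points for one metric, then the hypothesis (KL) of the linear convergence result \cite[Theorem 5.1(ii)]{WWL} holds at these points for every metric. Conversely, a generic problem whose subproblems satisfy (KL) is always locally quasi-convex for another metric.
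\end{remark}

We close by showing that genericity is needed in Theorem \ref{thm-main}.

\begin{example}\label{ex}
Let $m\ge3$, and let $M$ be the open ball of radius $\delta$ about the origin of $\IR\times\IR^{m-1}$, with points $(x,z)$. Let $\beta$ be smooth and convex on $[0,\delta^2)$, vanish near $0$, and tend to $\infty$ at $\delta^2$. With $(\epsilon_i):=(1,1,-1,-1)$, put
\begin{gather*}
f_i:=\epsilon_ix+x^2+A_i(z)+\beta(x^2+|z|^2),\\
A_{1,2}:=\pm(z_1^2-z_2^2),\qquad A_{3,4}:=\tfrac32|z|^2\pm2z_1z_2 .
\end{gather*}
Since $3/2>\sqrt2$, we have $A_i+A_j>0$ whenever $\epsilon_i\ne\epsilon_j$. Hence $\sum\lambda_iA_i\ge(c-C|\mu|)|z|^2$ for $\lambda\in\Delta$, where $\mu:=\sum\lambda_i\epsilon_i$ and $c,C>0$ are absolute constants. At a critical point of $f_\lambda$ we have $|\mu|\le2\delta(1+\beta')$, so
$$
\tfrac12H_\lambda\ge dx^2+\big(c-2C\delta(1+\beta')+\beta'\big)|dz|^2>0
$$
for small $\delta$. Thus (S) holds, and Proposition \ref{prop-O} gives (a) and (b).

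Fix any metric. For $w=(0,z)$ at the origin we have $dF(w)=0$ and
$$
a_i:=\tfrac12\Hess f_i(w,w)=A_i(z)+\epsilon_iS(z),
$$
where $S$ is the restriction of the quadratic form $\frac12\Hess x$. If all $a_i$ were nonnegative for all $z$, then in the $(z_1,z_2)$-plane we would have $S(1,0),S(0,1)\ge1$ and $S(1,\pm1)\le1$. This contradicts the parallelogram law. So $a_i<0$ for some $i$ and $w$, and $F$ is not quasi-convex around the origin.

Take $i$ with $a_i$ minimal for this $w$. Put $p_s:=\exp_0(sw)$ and $q_s:=(\epsilon_i\vartheta s^2,0)$, where $\vartheta\in(2a_i,a_i)$ is close to $a_i$. Then $F(q_s)\prec F(p_s)$ for small $s\ne0$. The short geodesic $\gamma:[0,1]\to M$ from $q_s$ to $p_s$ satisfies $(f_i\circ\gamma)'(1)=(2a_i-\vartheta)s^2+o(s^2)<0$. So $F$ is not pseudo-convex either. Hence (c) and (d) fail for this $F$, whose differential has rank one at the origin.
\end{example}

\end{document}
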